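# Data-Driven Tuning of the Lasso by Time Shifts: Guarantees without Mixing for Exogenous Regressors and Log-Concave Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for the Lasso require its penalty to exceed the largest score. In time series regressions the size of that score depends on unknown serial dependence, and existing rules for estimating it rely on martingale difference errors or on weak dependence and a bandwidth. We instead calibrate the penalty from the correlations between the residuals and leads and lags of the regressors. Our results assume exact sparsity and a design condition, which holds when the sample autocovariances of the regressors at a typical lag are small enough relative to the sparsity and a restricted eigenvalue. If the regressors are stationary and independent of the errors, the resulting Lasso matches the finite-sample guarantee of the infeasible penalty, up to an explicit factor and a change of confidence level. The errors need not be mixing or stationary, or have any moments. With a larger multiplier, the same rule is valid under feedback, as in misspecified vector autoregressions, for every stationary process that is linear in independent symmetric log-concave variables. For Gaussian linear processes we obtain rates that adapt to unknown long memory. Finally, no estimator can match the infeasible guarantee if independence is weakened to mean independence, or if the design condition is reduced to a restricted eigenvalue bound.

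## 1 Introduction

Error bounds for the Lasso are typically proved on the event that the penalty exceeds the *effective noise*, the largest absolute sample covariance between a regressor and the error [Bickel et al. (2009)]. For time series, this quantity has been bounded through spectral densities by Basu and Michailidis (2015), functional dependence measures by Wu and Wu (2016), mixing coefficients by Wong et al. (2020) and long-memory parameters by Kaul (2014). The resulting penalties involve features of the process that the user does not know.

Kock, Pedersen and Sørensen (2024) give a feasible penalty for the correctly specified vector autoregression (VAR), building on Belloni et al. (2012). Their scores are martingale differences, so sample second moments determine their scale. This property is generally lost when a lag or a variable is omitted, when forecasts are made directly several periods ahead, or when the errors are serially correlated. For such problems Chernozhukov et al. (2021) use a block multiplier bootstrap, and Adamek et al. (2023) use a kernel estimate of the long-run covariance. Both methods are designed for weak dependence and need a block length or bandwidth. Under long memory even the power of the sample size in the correct penalty is unknown. For nonparametric regression, Caron Parte et al. (2026) address this by estimating a Hurst index.

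This paper asks whether the Lasso can be tuned with no model for the dependence of the errors and no bound on it. We pair the residuals with time-shifted copies of the regressors, compute the largest score at each shift, and set the penalty to a multiple of an upper quantile of these numbers. For a sparse coefficient vector, and under the design condition of Section 2, we prove three positive results.

1. If the regressors are stationary and independent of the errors, then with high probability the penalty lies between the realized effective noise and an explicit multiple of a population quantile of it (Theorem 1). Nothing else is assumed about the errors.
2. If the errors are only contemporaneously uncorrelated with the regressors, the rule with a larger multiplier is valid for all stationary processes that are linear in independent symmetric log-concave variables (Theorem 2). This includes every centered stationary Gaussian process. The constants are absolute, and the benchmark is a decoupled version of the effective noise plus an average cross-covariance.
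3. For Gaussian linear processes the design condition follows from primitive assumptions, and the estimator adapts to unknown memory parameters (Theorem 3).

We also show that neither the design condition nor the restriction on the joint law can simply be dropped (Theorem 4).

Several ingredients have earlier sources. The rank argument behind Theorem 1 comes from the shift test for independence of Harris (2020); see also Yuan and Shou (2024). Robinson (1998) showed that products of sample autocovariances give standard errors without smoothing. For independent data, Sabourin et al. (2015) tune the Lasso by permutations, and Lederer and Vogt (2021) do so through a fixed point involving bootstrap quantiles. We know of no earlier guarantee for a data-driven Lasso penalty that leaves the dependence of the errors unrestricted.

There are two main difficulties. First, under feedback the shifted scores do not have the law of the actual score, so the rank argument fails. We replace it by an inequality linking three shifts. It shows that the shifts at which the noise is much smaller than at lag zero form a sum-free set, and so they make up at most about half of all shifts. Second, residuals contain estimation error, which enters every shifted score. For Gaussian linear processes we control this by a bound that is uniform over all residual vectors, which allows nearly linear sparsity under short memory.

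Our results complement those of Kock, Pedersen and Sørensen (2024) and do not contain them. They allow conditional heteroskedasticity driven by the regressors in a correctly specified model, whereas we allow misspecified dynamics and long memory. We report no simulations.

### Outline

Section 2 presents the algorithm. Sections 3 and 4 give finite-sample guarantees without and with feedback. Section 5 derives convergence rates, and Section 6 contains the impossibility result. All proofs are in the appendices.

### Notation

Write $[k]=\{1,\dots,k\}$ and $\|\cdot\|_r$ for the $\ell_r$-norm. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the largest absolute entry and the operator and Frobenius norms. We take $n\ge4$ and $p\ge2$, and put $L=\ln(pn)$. The relation $A_n\lesssim_{\rm P}b_n$ means that $A_n/b_n$ is bounded in probability. The letter $C$ denotes a constant that may change between occurrences. It is absolute, except in Section 5 and its proofs, where it may depend on the constants in Assumptions 3 and 4.

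## 2 Model and Penalization Algorithm

Consider the regression
$$
Y_t=X_t^\top\beta_0+\varepsilon_t,\qquad t\in[n],\tag{2.1}
$$
where $X_t\in\mathbb R^p$ and $s=\max\{1,|\operatorname{supp}\beta_0|\}$. The regressors are observed for $1-H\le t\le n+H$, where $2\le H\le n$. In practice one sets aside $H$ observations at each end of the sample, with $H$ about $n/10$, say. A Lasso estimator is any measurable
$$
\widehat\beta(\lambda)\in\operatorname*{argmin}_{b\in\mathbb R^p}\Big\{\frac1n\sum_{t=1}^n(Y_t-X_t^\top b)^2+2\lambda\|b\|_1\Big\}.\tag{2.2}
$$

Let $\mathcal H=\{\pm1,\dots,\pm H\}$, and let $\operatorname{ave}_h$ denote the average over $h\in\mathcal H$. Define the *shifted scores*
$$
S_h(b)=\frac1n\sum_{t=1}^nX_{t+h}(Y_t-X_t^\top b),\qquad S_h=S_h(\beta_0),\qquad V_h=\|S_h\|_\infty .
$$
Then $V_0$ is the effective noise. We exclude the noiseless case by assuming throughout that $V_0>0$ almost surely. For $\gamma\in(0,1)$ let
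$$
Q_\gamma(b)=\min\big\{x\ge0:\operatorname{ave}_h\mathbf 1(\|S_h(b)\|_\infty>x)\le\gamma\big\},\qquad Q_\gamma=Q_\gamma(\beta_0).
$$
The algorithm uses a multiplier $c>1$ and a level $\gamma\in(0,1/12)$.

> **Algorithm 1 (Penalization by Time Shifts).**
>
> **Initialize:** Set $\lambda^{(0)}=\|S_0(0)\|_\infty$, $\widehat\beta^{(0)}=0$ and $k=0$.
>
> **Update:** Compute
> $$\lambda^{(k+1)}=\max\big\{\lambda^{(k)}/2,\ cQ_\gamma(\widehat\beta^{(k)})\big\},\qquad\widehat\beta^{(k+1)}=\widehat\beta(\lambda^{(k+1)}).$$
> If $cQ_\gamma(\widehat\beta^{(k)})\ge\lambda^{(k)}/2$, stop and return $\widehat\lambda=\lambda^{(k+1)}$ and $\widehat\beta=\widehat\beta^{(k+1)}$. Otherwise increase $k$ by one and repeat.

Each update needs one Lasso fit and $p$ cross-correlation functions. The latter cost $O(pn\ln n)$ operations by the fast Fourier transform.

To state the design condition, let
$$
\widehat\Gamma_h=\frac1n\sum_{t=1}^nX_{t+h}X_t^\top,\qquad\|\delta\|_{2,n}^2=\delta^\top\widehat\Gamma_0\delta .
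$$
For $a>1$ put $C_a=(a+3)/(a-1)$. Let $\mathcal R_a$ be the set of $\delta\ne0$ such that $\|\delta_{T^c}\|_1\le C_a\|\delta_T\|_1$ for some $T$ with $|T|\le s$. The *restricted eigenvalue* and the *leakage* are
$$
\widehat\kappa_a=\inf_{\delta\in\mathcal R_a}\frac{\|\delta\|_{2,n}}{\|\delta\|_2},\qquad
\widehat\eta_a=\frac{\sqrt s}{\widehat\kappa_a}\sup_{\delta\in\mathcal R_a}\frac{\operatorname{ave}_h\|\widehat\Gamma_h\delta\|_\infty}{\|\delta\|_{2,n}},\tag{2.3}
$$
with $\widehat\eta_a=\infty$ if $\widehat\kappa_a=0$. The leakage measures how much estimation error enters a typical shifted score. It depends only on $s$ and the observed regressors. Our design condition is that it be small. Hölder's inequality gives
$$
\widehat\eta_a\le(1+C_a)\,s\,\widehat\kappa_a^{-2}\operatorname{ave}_h\|\widehat\Gamma_h\|_{\max}.\tag{2.4}
$$

The guarantees below take the form
$$
\|\widehat\beta-\beta_0\|_{2,n}\le\frac{2\sqrt s\,\widehat\lambda}{\widehat\kappa_a},\quad
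\|\widehat\beta-\beta_0\|_2\le\frac{2\sqrt s\,\widehat\lambda}{\widehat\kappa_a^2},\quad
\|\widehat\beta-\beta_0\|_1\le\frac{2(1+C_a)s\widehat\lambda}{\widehat\kappa_a^2},\tag{2.5}
$$
together with an upper bound on $\widehat\lambda$.

**Remark 1 (The Number of Shifts).** Unlike a bandwidth, $H$ need not exceed the memory of the errors, and it need not be small relative to $n$. The same choice is used for short and long memory in Section 5. ◇

## 3 Performance Guarantees for Exogenous Regressors

**Assumption 1 (Exogeneity).** The process $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and independent of $(\varepsilon_1,\dots,\varepsilon_n)$.

The errors may have long memory, breaks, unit roots or infinite mean. Let $\Lambda(\alpha)$ be the $(1-\alpha)$-quantile of $V_0$. Then $c\Lambda(\alpha)$ is the smallest non-random penalty with ${\rm P}(\lambda\ge cV_0)\ge1-\alpha$. It is the infeasible choice that bounds based on dependence measures approximate from above.

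**Theorem 1 (Finite-Sample Guarantee for Arbitrary Errors).** *Let Assumption 1 hold, and let $0<\rho\le(c-1)/(c+1)$. With probability at least*
$$
1-6\gamma-\frac1H-{\rm P}\Big(\widehat\eta_c>\frac{\rho\gamma}{8c}\Big),
$$
*Algorithm 1 stops, the bounds (2.5) hold with $a=c$, and*
$$
\frac{1+c}2V_0\le\widehat\lambda\le\frac{c\Lambda(\gamma^2)}{1-\rho}.
$$

Suppose $c$ is fixed, $\gamma\to0$, $H\to\infty$ and $\widehat\eta_c/\gamma\to0$ in probability. Then we may let $\rho\to0$, and $\widehat\lambda$ is at most $1+o(1)$ times the infeasible penalty $c\Lambda(\gamma^2)$ with probability approaching one. This holds whatever the order of magnitude of that penalty, and no limit distribution is needed.

**Remark 2 (Fixed Designs).** One may shift the residuals instead, using $S_h(b)=n^{-1}\sum_tX_t(Y_{t+h}-X_{t+h}^\top b)$ and $\widehat\Gamma_h=n^{-1}\sum_tX_tX_{t+h}^\top$, provided (2.1) holds and $Y_t$ is observed on the whole sample. Theorem 1 then holds, with the same proof, for any strictly stationary error process independent of the regressors. The regressors may be deterministic or non-stationary. ◇

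## 4 Performance Guarantees with Feedback

Assumption 1 excludes lagged outcomes as regressors. We now let $\beta_0$ be merely a linear projection coefficient.

**Assumption 2 (Linear Process).** The process $\{(X_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is strictly stationary and ${\rm E}[X_0\varepsilon_0]=0$. All its coordinates lie in the closed linear span, in $L_2$, of a sequence of independent, symmetric, log-concave variables $\xi_1,\xi_2,\dots$ with unit variances.

The span condition holds for every centered stationary Gaussian process, ergodic or not. It also holds for two-sided moving averages of independent Laplace, logistic or uniform variables with square-summable coefficients. No decay rate is imposed, and $\varepsilon_t$ may be correlated with $X_u$ at every $u\ne t$.

Let $\{\varepsilon_t'\}$ be a copy of the error process independent of the regressors. Define
$$
\overline\Lambda={\rm E}\Big\|\frac1n\sum_{t=1}^nX_t\varepsilon_t'\Big\|_\infty,\qquad B=\operatorname{ave}_h\|{\rm E}[X_h\varepsilon_0]\|_\infty .
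$$
Thus $\overline\Lambda$ is the mean effective noise that the same regressors and errors would produce without feedback.

**Theorem 2 (Finite-Sample Guarantee with Feedback).** *There is an absolute constant $C$ such that the following holds under Assumption 2, for every $\alpha\in(0,1)$. With probability at least*
$$
1-\alpha-Cc^{-1/3}-{\rm P}\Big(\widehat\eta_3>\frac{\gamma}{16c}\Big),
$$
*Algorithm 1 stops, the bounds (2.5) hold with $a=3$, and*
$$
2V_0\le\widehat\lambda\le\frac{Cc}{\alpha\gamma}\,(\overline\Lambda+B).
$$

Hence, on the design event, one multiplier delivers a given confidence level for all dimensions, sample sizes and spectra. The price is that this multiplier is large, and we have not computed it. Theorem 3(b) gives conditions under which any $c>\sqrt2$ suffices.

**Remark 3 (Systems).** For a VAR, or any system with common regressors, one may use a single penalty. The maximum over equations is then included in $\lambda^{(0)}$, $V_h$, $Q_\gamma$, $\overline\Lambda$, $B$ and $s$. Theorems 1 and 2 hold simultaneously for all equations if $\widehat\eta_a$ is replaced by the right side of (2.4). The only change in the proofs is that (C.1) is obtained from the $\ell_1$-bound in (2.5). ◇

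## 5 Convergence Rates under Short and Long Memory

In this section the law of the process may depend on $n$.

**Assumption 3 (Memory).** For i.i.d. standard Gaussian vectors $\xi_t$,
$$
X_t=\sum_{l\ge0}\Psi_l\xi_{t-l},\qquad\varepsilon_t=\sum_{l\in\mathbb Z}\phi_l^\top\xi_{t-l},\qquad{\rm E}[X_0\varepsilon_0]=0 .
$$
There are constants $b_1,b_2>0$, $q\in\mathbb N$ and $d_X,d_\varepsilon\in(0,1/2)$ such that:

1. every row of $\Psi_l$ has $\ell_2$-norm at most $b_1(1+l)^{d_X-1}$;
2. $\|\phi_l\|_2\le b_1(1+|l|)^{d_\varepsilon-1}$;
3. the smallest eigenvalue of $\sum_{l<q}\Psi_l\Psi_l^\top$ is at least $b_2$.

As in Kock, Pedersen and Sørensen (2024), decay is imposed row by row, so strong cross-sectional dependence is allowed. Here the coefficients need not be summable.

For example, let $X_t$ satisfy parts 1 and 3, and let $Y_t=X_{t+m,i}$ for a fixed horizon $m$. If the projection coefficient $\beta_0$ has bounded $\ell_1$-norm, part 2 holds with $d_\varepsilon=d_X$. This covers an equation of a misspecified VAR and a local projection. Sparsity of $\beta_0$ remains an assumption, and it need not be inherited from a sparse VAR [Dettaa and Wang (2024)].

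**Assumption 4 (Growth and Tuning).** The ratio $H/n$ is bounded away from zero, $\gamma=0.1/\ln n$, and $sL^5=o(n^{1-2d_X})$.

Put $d=d_X+d_\varepsilon$ and
$$
\ell_n=\sqrt{\frac Ln}+\frac{L}{n^{1-d}},\qquad
\Omega=\frac1n\sum_{t,u=1}^n{\rm E}[X_tX_u^\top]\,{\rm E}[\varepsilon_t\varepsilon_u].
$$

**Theorem 3 (Convergence Rates).** *Let Assumptions 3 and 4 hold, together with one of the following conditions.*

*(a) The processes $\{X_t\}$ and $\{\varepsilon_t\}$ are independent, and $c>1$ is constant.*

*(b) We have $d<1/2$ and $L^8=o(n^{1-2d})$, the quantity $\max_j\Omega_{jj}$ is bounded away from zero, and $c>\sqrt2$ is constant.*

*(c) The multiplier $c=c_n$ tends to infinity, arbitrarily slowly, with $c_n^2\le L$.*

*Then Algorithm 1 stops with probability approaching one, and*
$$
\|\widehat\beta-\beta_0\|_{2,n}+\|\widehat\beta-\beta_0\|_2\lesssim_{\rm P}c\sqrt s\,\ell_n,\qquad\|\widehat\beta-\beta_0\|_1\lesssim_{\rm P}c\,s\,\ell_n .
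$$

The choice $c=1.5$ covers both (a) and (b). In case (b) the $\ell_2$-rate is $\sqrt{s\ln(pn)/n}$, as for a correctly specified VAR. If the coefficients decay geometrically, $d_X$ can be taken arbitrarily small, so $sL^5\le n^{1-\epsilon}$ suffices for the growth condition in Assumption 4.

The power $n^{d-1}$ reflects the actual noise. Suppose regressors and errors are independent, with positive autocovariances of exact orders $k^{2d_X-1}$ and $k^{2d_\varepsilon-1}$, and $d>1/2$. Then each score has standard deviation of order $n^{d-1}$. A penalty of order $\sqrt{L/n}$ is then too small by a power of $n$ when $p$ grows polynomially.

## 6 Limits to Data-Driven Penalization

Long-run variances cannot be estimated uniformly over large classes of processes [Pötscher (2002)]. The next result shows a related obstruction for $\beta_0$ itself, in settings where the infeasible Lasso guarantee is informative.

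**Theorem 4 (Impossibility).** *Let $p=2\lfloor\sqrt n\rfloor$. For each of the following descriptions there is a family $\mathcal P_n$ of strictly stationary models (2.1) that satisfy it.*

*(a) The process is ergodic, the regressors are i.i.d. Gaussian, the errors are i.i.d. Gaussian, and ${\rm E}[\varepsilon_t\mid X_u,\ u\in\mathbb Z]=0$.*

*(b) The errors form a stationary Gaussian process independent of the regressors, and $\widehat\Gamma_0=I_p$.*

*In both cases, with probability approaching one uniformly over $\mathcal P_n$, the smallest eigenvalue of $\widehat\Gamma_0$ is at least $1/2$ and $\sqrt s\,V_0\le Cn^{-1/4}\sqrt{\ln n}$. Nevertheless, for large $n$, every estimator $\widetilde\beta$ based on $3n$ consecutive observations satisfies*
$$
\sup_{{\rm P}\in\mathcal P_n}{\rm P}\big(\|\widetilde\beta-\beta_0\|_2\ge1/2\big)\ge1/3 .
$$

In these families the infeasibly tuned Lasso has error of order at most $n^{-1/4}\sqrt{\ln n}$, yet no feasible estimator is uniformly consistent. By (a), independence in Theorem 1 cannot be weakened to mean independence, and the joint linearity in Theorem 2 cannot be replaced by Gaussianity of the regressors and errors separately. By (b), a restricted eigenvalue bound cannot replace the leakage condition.

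# Supplementary Appendices

## A Auxiliary Results

### A.1 Quadratic Forms in Log-Concave Variables

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent, symmetric and log-concave with unit variances, and let $\xi'$ be an independent copy. For elements $a_{ik}=a_{ki}$ of a finite-dimensional normed space, put $U=\sum_{i,k}a_{ik}\xi_i\xi_k$ and $D=\sum_{i,k}a_{ik}\xi_i\xi_k'$. Then:*

1. $C^{-1}{\rm E}\|D\|\le{\rm E}\|U-{\rm E}U\|\le C\,{\rm E}\|D\|$;
2. ${\rm P}(\|U\|<\epsilon\,{\rm E}\|U\|)\le C\sqrt\epsilon$ *for all $\epsilon>0$.*

*Proof.* Part 2 is the degree-two case of Carbery and Wright (2001, Theorem 8), which applies to Banach-valued polynomials under any log-concave probability measure.

For part 1, split $U-{\rm E}U=U_{\rm d}+U_{\rm o}$ and $D=D_{\rm d}+D_{\rm o}$ into diagonal and off-diagonal parts. Multiply each pair $(\xi_i,\xi_i')$ by an independent random sign $\varsigma_i$. This preserves the joint law and the diagonal parts, while the off-diagonal parts average to zero. Jensen's inequality therefore gives
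$$
{\rm E}\|D\|\le{\rm E}\|D_{\rm d}\|+{\rm E}\|D_{\rm o}\|\le3\,{\rm E}\|D\|,
$$
and likewise for $U-{\rm E}U$. The two-sided decoupling inequality for symmetric kernels [de la Peña and Giné (1999, Theorem 3.1.1)] states that ${\rm E}\|U_{\rm o}\|$ and ${\rm E}\|D_{\rm o}\|$ agree up to absolute constants.

It remains to compare both diagonal parts with $R={\rm E}\|\sum_ia_{ii}\varsigma_i\xi_i^2\|$. We use the contraction principle: ${\rm E}\|\sum_ia_{ii}\varsigma_iw_i\|$ is nondecreasing in each $|w_i|$. By coupling, it extends to independent random multipliers under stochastic ordering.

Since $|\xi_i\xi_i'|\le(\xi_i^2+\xi_i'^2)/2$, we have ${\rm E}\|D_{\rm d}\|\le R$. The function $x\mapsto{\rm P}(|\xi_i|>x)$ is log-concave and equals one at zero. Hence
$$
{\rm P}(\xi_i^2>x^2)\le{\rm P}(|\xi_i|>x/2)^2\le{\rm P}(4|\xi_i\xi_i'|>x^2),
$$
which gives $R\le4\,{\rm E}\|D_{\rm d}\|$.

Symmetrization gives ${\rm E}\|U_{\rm d}\|\le2R$ and
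$$
R':={\rm E}\Big\|\sum_ia_{ii}\varsigma_i(\xi_i^2-1)\Big\|\le2\,{\rm E}\|U_{\rm d}\|.
$$
The density of $|\xi_i|$ is nonincreasing, so
$$
{\rm E}|\xi_i^2-1|=2\,{\rm E}(1-\xi_i^2)_+\ge\tfrac32{\rm P}(|\xi_i|\le\tfrac12)\ge\tfrac38{\rm P}(|\xi_i|\le2)>\tfrac14 .
$$
Jensen's inequality and contraction now give ${\rm E}\|\sum_ia_{ii}\varsigma_i\|\le4R'$. Thus $R\le5R'\le10\,{\rm E}\|U_{\rm d}\|$. ∎

### A.2 Gaussian Quadratic Forms

For a standard Gaussian vector $\zeta$, a symmetric matrix $A$ and $x>0$,
$$
{\rm P}\big(|\zeta^\top A\zeta-\operatorname{tr}A|>2\|A\|_F\sqrt x+2\|A\|_{\rm op}x\big)\le2e^{-x}.\tag{A.1}
$$
We also use Gaussian concentration: a $K$-Lipschitz function of $\zeta$ exceeds its mean by more than $K\sqrt{2x}$ with probability at most $e^{-x}$. Both facts are in Boucheron et al. (2013). The next lemma is the interpolation argument used by Koike (2019).

**Lemma A.2.** *Let $W_j=\zeta^\top A_j\zeta-\operatorname{tr}A_j$ for symmetric $A_j$, and let $Z\sim{\rm N}(0,\Sigma)$. If $g$ is smooth with bounded first derivatives and $\sum_{j,k}|\partial_{jk}g|\le M$, then*
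$$
|{\rm E}g(W)-{\rm E}g(Z)|\le\frac M2\,{\rm E}\max_{j,k}|2\zeta^\top A_jA_k\zeta-\Sigma_{jk}| .
$$

*Proof.* Put $\tau_{jk}=2\zeta^\top A_jA_k\zeta$. Gaussian integration by parts gives ${\rm E}[W_jf(W)]=\sum_k{\rm E}[\tau_{jk}\partial_kf(W)]$. The same identity holds for $Z$ with $\Sigma_{jk}$ in place of $\tau_{jk}$. Take $Z$ independent of $\zeta$ and put $W(u)=\sqrt u\,W+\sqrt{1-u}\,Z$. Then
$$
\frac{\rm d}{{\rm d}u}{\rm E}g(W(u))=\frac12\sum_{j,k}{\rm E}\big[\partial_{jk}g(W(u))(\tau_{jk}-\Sigma_{jk})\big].
$$
Integrate over $u\in(0,1)$. ∎

## B Main Steps in Proving Theorems 1–3

A deterministic master lemma reduces the analysis to the quantiles $Q_{2\gamma}$ and $Q_{\gamma/2}$ at the true coefficient.

**Lemma B.1 (Master Lemma).** *Let $a>1$ and $0<\rho\le(a-1)/(a+1)$. Suppose that $cQ_{2\gamma}\ge aV_0>0$ and $8c\widehat\eta_a\le\rho\gamma$. Then Algorithm 1 stops after at most $1+\max\{0,\log_2(\lambda^{(0)}/V_0)\}$ fits, (2.5) holds, and*
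$$
\frac{1+a}2V_0\le\widehat\lambda\le\frac{cQ_{\gamma/2}}{1-\rho}.
$$

### Deviation Bounds

The first inequality in the next lemma is the shift test bound of Harris (2020).

**Lemma B.2 (Exogenous Regressors).** *Under Assumption 1,*
$$
{\rm P}(V_0>Q_{2\gamma})\le4\gamma+1/H,\qquad{\rm P}\big(Q_{\gamma/2}>\Lambda(\gamma^2)\big)\le2\gamma .
$$

For the case of feedback, let $\{(X_t',\varepsilon_t')\}$ be an independent copy of the joint process. Define
$$
F(i,l)=\frac1n\sum_{t=1}^nX_{t+i}\varepsilon'_{t+l},\qquad G(i,l)=\frac1n\sum_{t=1}^nX'_{t+i}\varepsilon_{t+l},
$$
and $\nu(h)={\rm E}\|F(h,0)+G(h,0)\|_\infty$.

**Lemma B.3 (Three-Shift Inequality).** *If $\{(X_t,\varepsilon_t)\}$ is strictly stationary with finite variances, then*
$$
\nu(0)\le\nu(h)+\nu(k)+\nu(h+k)\quad\text{for all }h,k\in\mathbb Z .
$$
*Consequently, at least one third of the shifts $h\in\mathcal H$ satisfy $\nu(h)\ge\nu(0)/3$.*

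**Lemma B.4 (Feedback).** *Under Assumption 2,*
$$
{\rm P}(3V_0>cQ_{2\gamma})\le Cc^{-1/3},\qquad{\rm E}Q_{\gamma/2}\le C(\overline\Lambda+B)/\gamma .
$$

### Gaussian Linear Processes

**Lemma B.5 (Design Control).** *Let Assumptions 3 and 4 hold and fix $a>1$. There is a constant $\kappa>0$ with ${\rm P}(\widehat\kappa_a\ge\kappa)\to1$, and $\widehat\eta_a\lesssim_{\rm P}\sqrt s\,Ln^{d_X-1/2}$.*

**Lemma B.6 (Score Control).** *Under Assumptions 3 and 4, $Q_{\gamma/2}\lesssim_{\rm P}\ell_n$. Under condition (b) of Theorem 3 we also have ${\rm P}(V_0\le c'Q_{2\gamma})\to1$ for every constant $c'>\sqrt2$.*

## C Proofs of Lemmas B.1–B.6 and Theorems 1–3

### C.1 Proof of the Master Lemma

Put $a_1=(1+a)/2$ and $T=\operatorname{supp}\beta_0$.

**Step 1: Penalties above the noise.** Let $\lambda\ge a_1V_0$ and $\delta=\widehat\beta(\lambda)-\beta_0$. The optimality condition for (2.2) gives
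$$
\|\delta\|_{2,n}^2\le S_0^\top\delta+\lambda\big(\|\beta_0\|_1-\|\widehat\beta(\lambda)\|_1\big)\le\frac\lambda{a_1}\|\delta\|_1+\lambda\big(\|\delta_T\|_1-\|\delta_{T^c}\|_1\big).
$$
Hence $\|\delta_{T^c}\|_1\le C_a\|\delta_T\|_1$ and $\|\delta\|_{2,n}^2\le2\lambda\sqrt s\,\|\delta\|_2$. By (2.3), the bounds (2.5) hold for $\widehat\beta(\lambda)$, with $\lambda$ in place of $\widehat\lambda$.

**Step 2: Stability of the quantile.** For the same $\lambda$,
$$
\operatorname{ave}_h\|\widehat\Gamma_h\delta\|_\infty\le2\lambda\widehat\eta_a\le\frac{\rho\gamma\lambda}{4c}.\tag{C.1}
$$
So $\|\widehat\Gamma_h\delta\|_\infty>\rho\lambda/(2c)$ for at most a fraction $\gamma/2$ of the shifts. Since $S_h(\widehat\beta(\lambda))=S_h-\widehat\Gamma_h\delta$, it follows that
$$
cQ_{2\gamma}-\rho\lambda/2\le cQ_\gamma(\widehat\beta(\lambda))\le cQ_{\gamma/2}+\rho\lambda/2 .\tag{C.2}
$$

**Step 3: The updates stay above the noise.** Put $\overline\lambda_k=\max\{\lambda^{(k)},a_1V_0\}$. We show by induction that $\widehat\beta^{(k)}$ solves (2.2) at $\overline\lambda_k$. This holds for $k=0$, because zero is a solution at every $\lambda\ge\lambda^{(0)}$.

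Assume it holds for $k$, and suppose $\lambda^{(k+1)}<a_1V_0$. Then $\overline\lambda_k\le2a_1V_0$, and (C.2) gives
$$
\lambda^{(k+1)}\ge aV_0-\rho a_1V_0\ge a_1V_0,
$$
a contradiction. Thus $\lambda^{(k+1)}\ge a_1V_0$, which completes the induction.

**Step 4: Stopping.** If the algorithm has not stopped after $k\ge1$ fits, then $2^{-k}\lambda^{(0)}=\lambda^{(k)}\ge V_0$. This bounds the number of fits. At the last update $\overline\lambda_k\le2\widehat\lambda$, so (C.2) gives $\widehat\lambda\le cQ_{\gamma/2}+\rho\widehat\lambda$. Step 1 yields (2.5). ∎

### C.2 Proof of Lemma B.2

Conditionally on the errors, $\{V_h\}_{h\in\mathbb Z}$ is strictly stationary, and hence it is so unconditionally. Call $i$ *high* if at most $4\gamma H$ shifts $h\in\mathcal H$ satisfy $V_{i+h}\ge V_i$.

Among $H+1$ consecutive integers, at most $4\gamma H+1$ are high. Indeed, take the high one with the smallest value of $V$. All the other high ones lie within distance $H$ of it and have a value at least as large. By stationarity,
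$$
{\rm P}(0\text{ is high})\le\frac{4\gamma H+1}{H+1}.
$$
If $V_0>Q_{2\gamma}$, then $0$ is high. This proves the first claim.

If $Q_{\gamma/2}>\Lambda(\gamma^2)$, then $\operatorname{ave}_h\mathbf 1(V_h>\Lambda(\gamma^2))>\gamma/2$. This average has mean at most $\gamma^2$, so Markov's inequality proves the second claim. ∎

### C.3 Proof of the Three-Shift Inequality

The two copies are independent and stationary, so they can be shifted separately without changing their joint law. Shifting the first by $i-h$ and the second by $l$ gives
$$
\nu(h)={\rm E}\|F(i,l)+G(l+h,i-h)\|_\infty\quad\text{for all }i,l\in\mathbb Z.\tag{C.3}
$$
Now write
$$
\begin{aligned}
F(0,0)+G(0,0)={}&[F(0,0)+G(h,-h)]-[F(k,-k)+G(h,-h)]\\
&+[F(k,-k)+G(0,0)].
\end{aligned}
$$
By (C.3), the three brackets have expected norms $\nu(h)$, $\nu(h+k)$ and $\nu(k)$. This proves the inequality.

It follows that $\mathcal B=\{h\in[H]:\nu(h)<\nu(0)/3\}$ is sum-free: it never contains all of $h$, $k$ and $h+k$. Suppose it is nonempty, with largest element $m$. Then $\mathcal B\setminus\{m\}$ and its reflection $m-(\mathcal B\setminus\{m\})$ are disjoint subsets of $[m-1]$. Hence $|\mathcal B|\le(H+1)/2$, and at least $\lfloor H/2\rfloor\ge H/3$ elements of $[H]$ lie outside $\mathcal B$. Negative shifts are treated in the same way. ∎

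### C.4 Proof of Lemma B.4

Project all variables onto the span of $\xi_1,\dots,\xi_m$. Then $S_h$ becomes a quadratic form $U$ as in Lemma A.1, and $F(h,0)+G(h,0)$ becomes $2D$. The projections converge in $L_2$ as $m\to\infty$, so these sums converge in $L_1$. Therefore
$$
C^{-1}\nu(h)\le{\rm E}\|S_h-{\rm E}S_h\|_\infty\le C\nu(h),\qquad{\rm P}(V_h<\epsilon\,{\rm E}V_h)\le C\sqrt\epsilon .\tag{C.4}
$$

Call $h$ *good* if $\nu(h)\ge\nu(0)/3$. We have ${\rm E}S_0=0$ and ${\rm E}\|S_h-{\rm E}S_h\|_\infty\le2\,{\rm E}V_h$. So (C.4) gives an absolute constant $C_1$ such that ${\rm E}V_h\ge{\rm E}V_0/C_1$ for all good $h$.

Apply Markov's inequality to the proportion of good shifts with $V_h<\epsilon\,{\rm E}V_h$. With probability at least $1-C\sqrt\epsilon$, at least half of the good shifts satisfy $V_h\ge\epsilon\,{\rm E}V_0/C_1$. By Lemma B.3 these make up at least a sixth of $\mathcal H$. Since $2\gamma<1/6$, on this event $Q_{2\gamma}\ge\epsilon\,{\rm E}V_0/C_1$. Markov's inequality for $V_0$ now yields
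$$
{\rm P}(3V_0>cQ_{2\gamma})\le C\sqrt\epsilon+\frac{3C_1}{c\epsilon}.
$$
Take $\epsilon=c^{-2/3}$.

For the second claim, both $F(h,0)$ and $G(h,0)$ have the law of $F(0,0)$. Thus $\nu(h)\le2\overline\Lambda$, and (C.4) gives ${\rm E}V_h\le C\overline\Lambda+\|{\rm E}[X_h\varepsilon_0]\|_\infty$. Finally, $Q_{\gamma/2}\le(2/\gamma)\operatorname{ave}_hV_h$. ∎

### C.5 Proof of Design Control

For $u,v>0$ with $u+v<1$, comparison with an integral gives
$$
\sum_{k\in\mathbb Z}(1+|k|)^{u-1}(1+|k+m|)^{v-1}\le C_{u,v}(1+|m|)^{u+v-1}.\tag{C.5}
$$
Assumption 3 therefore implies
$$
\begin{aligned}
\|{\rm E}[X_mX_0^\top]\|_{\max}&\le C(1+|m|)^{2d_X-1},\\
|{\rm E}[\varepsilon_m\varepsilon_0]|&\le C(1+|m|)^{2d_\varepsilon-1},\\
\|{\rm E}[X_m\varepsilon_0]\|_\infty&\le C(1+|m|)^{d-1}.
\end{aligned}\tag{C.6}
$$
Let $\Sigma_j$ and $\Sigma_\varepsilon$ be the covariance matrices of $(X_{t,j})_{t\in[n]}$ and $(\varepsilon_t)_{t\in[n]}$. Summing their rows gives $\|\Sigma_j\|_{\rm op}\le Cn^{2d_X}$ and $\|\Sigma_\varepsilon\|_{\rm op}\le Cn^{2d_\varepsilon}$.

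**Step 1: Restricted eigenvalue.** Put $\widehat D=\max_j(\widehat\Gamma_0)_{jj}$. Gaussian concentration and a union bound give $\widehat D^{1/2}\le C+C\sqrt L\,n^{d_X-1/2}\le C$ with probability approaching one.

Fix a unit vector $\delta$ and let $n'=\lfloor n/q\rfloor$. Given the innovations up to time $t-q$, the variable $\delta^\top X_t$ is Gaussian with variance at least $b_2$. The conditional mean of $\exp\{-3(\delta^\top X_t)^2/(2b_2)\}$ is thus at most $1/2$. Iterating over $t=q,2q,\dots,n'q$ gives
$$
{\rm P}\big(n\|\delta\|_{2,n}^2\le b_2n'/4\big)\le e^{3n'/8}2^{-n'}\le e^{-0.3n'} .
$$

Let $k=\lfloor n/(20qL)\rfloor$. For each support of size $\min\{k,p\}$, take a $1/n$-net of the corresponding unit sphere. For large $n$ these nets have at most $(3pn)^k\le e^{0.2n'}$ points in total. Passing to the nearest net point changes $\|\delta\|_{2,n}$ by at most $(k\widehat D)^{1/2}/n$. Hence there is a constant $\kappa>0$ such that, with probability approaching one, $A=\widehat\Gamma_0-2\kappa^2I_p$ satisfies $\delta^\top A\delta\ge0$ for all $k$-sparse $\delta$.

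We extend this by the transfer argument of Oliveira (2016). For any $\delta\neq0$, let $w$ be the average of $k$ independent vectors, each equal to $\|\delta\|_1\operatorname{sign}(\delta_j)$ times the $j$th unit vector with probability $|\delta_j|/\|\delta\|_1$. Taking expectations over $w$ only,
$$
0\le{\rm E}[w^\top Aw]\le(1-1/k)\,\delta^\top A\delta+\widehat D\|\delta\|_1^2/k .
$$
On $\mathcal R_a$ we have $\|\delta\|_1^2\le(1+C_a)^2s\|\delta\|_2^2$, and $s/k\to0$. So ${\rm P}(\widehat\kappa_a\ge\kappa)\to1$.

**Step 2: Reduction of the leakage to white noise.** Define
$$
\Theta(X)=\sup_{\|v\|_2\le1}\operatorname{ave}_h\Big\|\sum_{t=1}^nX_{t+h}v_t\Big\|_\infty .
$$
Taking $v_t$ proportional to $X_t^\top\delta$ shows that $\widehat\eta_a\le\sqrt{s/n}\,\Theta(X)/\widehat\kappa_a$. It suffices to prove ${\rm E}\Theta(X)\le CLn^{d_X}$.

The functional $\Theta$ is a seminorm. For the tail process $\widetilde X_t=\sum_{l\ge n}\Psi_l\xi_{t-l}$, Cauchy–Schwarz and Gaussian concentration give
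$$
{\rm E}\Theta(\widetilde X)\le{\rm E}\max_j\Big(\sum_{t=1-H}^{n+H}\widetilde X_{t,j}^2\Big)^{1/2}\le C\sqrt L\,n^{d_X}.
$$
Moreover $\sum_{l<n}(1+l)^{d_X-1}\le Cn^{d_X}$. It therefore remains to show that ${\rm E}\Theta(X)\le CL$ when $X_t=\Psi\xi_t$ and the rows of $\Psi$ have norm at most one.

**Step 3: White noise.** Identify the $M=n+2H$ time points with a cyclic group, and pad $v$ with zeros. For $v\in\mathbb C^M$ put
$$
f(v)=\operatorname{ave}_h\Big\|\Psi\sum_t\xi_{t+h}v_t\Big\|_\infty,
$$
with cyclic indices. Then $\Theta(X)\le\sup_{\|v\|_2\le1}f(v)$.

Let $\widehat v$ denote the unitary discrete Fourier transform of $v$. Let $\mathcal V_m$ consist of the vectors with at most $m$ nonzero Fourier coefficients, each in $\{(\pm1\pm{\rm i})/\sqrt m\}$. This set has at most $(4M+1)^m$ elements.

For $v\in\mathcal V_m$ we have $\|v\|_2\le\sqrt2$, so ${\rm E}f(v)\le C\sqrt L$. As a function of the array $\xi$, $f(v)$ is a seminorm, and Parseval's identity gives
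$$
f(v)\le\Big(\frac1{2H}\sum_h\Big\|\sum_t\xi_{t+h}v_t\Big\|_2^2\Big)^{1/2}\le\sqrt{\frac M{2H}}\,\|\widehat v\|_\infty\|\xi\|_F\le\frac C{\sqrt m}\|\xi\|_F .
$$
Thus it is $C/\sqrt m$-Lipschitz. Gaussian concentration and a union bound show that $f_m=\max_{v\in\mathcal V_m}f(v)$ satisfies ${\rm E}f_m^2\le CL$ for every $m$.

Now let $\|v\|_2\le1$, and order its Fourier coefficients by decreasing modulus. Group those with ranks $2^r,\dots,2^{r+1}-1$, and let $w_r$ be $2^{r/2}$ times the largest modulus in this group. Then $w_0\le1$. For $r\ge1$, $w_r^2$ is at most twice the sum of squared moduli in the preceding group. Hence $\sum_rw_r^2\le3$.

The part of $v$ belonging to group $r$ lies in $w_r$ times the convex hull of $\mathcal V_{2^r}$. Therefore
$$
f(v)\le\sum_rw_rf_{2^r}\le\Big(3\sum_{0\le r\le\log_2M}f_{2^r}^2\Big)^{1/2}.
$$
The right side does not depend on $v$, and its mean is at most $C\sqrt{L\ln n}\le CL$. ∎

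### C.6 Proof of Score Control

**Step 1: Upper bound.** Write the finitely many variables involved as linear functions of a standard Gaussian vector $\zeta$, so that $(X_{t+h,j})_{t\in[n]}=P_{h,j}\zeta$ and $(\varepsilon_t)_{t\in[n]}=R\zeta$. The coordinates of $W_h=\sqrt n(S_h-{\rm E}S_h)$ are centered quadratic forms with matrices
$$
A_{h,j}=\frac{P_{h,j}^\top R+R^\top P_{h,j}}{2\sqrt n}.
$$
By (C.6),
$$
\|A_{h,j}\|_{\rm op}\le Cn^{d-1/2},\qquad\|A_{h,j}\|_F^2\le\frac{\operatorname{tr}(\Sigma_j\Sigma_\varepsilon)}n\le C\sum_{k=1}^nk^{2d-2}.\tag{C.7}
$$
The last sum is bounded if $d<1/2$, and it is at most $C(1+Ln^{2d-1})$ in all cases. By (A.1) and a union bound, $\max_{|h|\le H}\|W_h\|_\infty\lesssim_{\rm P}\sqrt n\,\ell_n$.

At most a fraction $\gamma/2$ of the shifts have $|h|\le\gamma H/2$. For the others, (C.6) gives $\|{\rm E}S_h\|_\infty\le Cn^{d-1}/\gamma\le C\ell_n$. Hence $Q_{\gamma/2}\lesssim_{\rm P}\ell_n$.

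From now on assume condition (b).

**Step 2: Covariances.** The Gaussian fourth-moment formula gives
$$
{\rm E}[W_hW_k^\top]=\frac1n\sum_{t,u=1}^n\Big({\rm E}[X_{t+h}X_{u+k}^\top]{\rm E}[\varepsilon_t\varepsilon_u]+{\rm E}[X_{t+h}\varepsilon_u]{\rm E}[X_{u+k}\varepsilon_t]^\top\Big).
$$
Put $r(m)=(1+|m|)^{2d-1}$. By (C.5) and (C.6),
$$
\|{\rm E}[W_hW_h^\top]-\Omega\|_{\max}\le Cr(h),\qquad\|{\rm E}[W_hW_k^\top]\|_{\max}\le C\{r(h-k)+r(h+k)\}.\tag{C.8}
$$
The averages of these bounds over $h,k\in\mathcal H$ are at most $Cn^{2d-1}$.

The same formula gives $2\operatorname{Cov}(W_0)=n\operatorname{Cov}(F(0,0)+G(0,0))$. Both $F(0,0)$ and $G(0,0)$ have covariance $\Omega/n$. So, in the semidefinite order,
$$
\operatorname{Cov}(W_0)\preceq2\Omega .\tag{C.9}
$$

By (C.7), a product $AA'$ of two of the matrices $A_{h,j}$ has Frobenius norm at most $Cn^{d-1/2}$. The mean of $2\zeta^\top AA'\zeta$ is the covariance of the two corresponding coordinates. By (A.1), applied to the symmetric part, the expected maximal deviation from the mean over at most $4p^2$ such products is at most $CLn^{d-1/2}$.

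**Step 3: Smoothing.** For each $x$ there is a smooth function $g_x$ on $\mathbb R^p$ with
$$
\mathbf 1(\|z\|_\infty\ge x+2)\le g_x(z)\le\mathbf 1(\|z\|_\infty>x),\qquad\sum_j|\partial_jg_x|\le C,\qquad\sum_{j,k}|\partial_{jk}g_x|\le CL .
$$
As in Chernozhukov et al. (2013), take $u=\ln(2p)$ and the smooth maximum $u^{-1}\ln\sum_j(e^{uz_j}+e^{-uz_j})$, which lies between $\|z\|_\infty$ and $\|z\|_\infty+1$. Then compose it with a smooth step rising from $0$ at $x+1$ to $1$ at $x+2$.

Let $Z\sim{\rm N}(0,\Omega)$, and let $z_n$ be the $(1-3\gamma)$-quantile of $\|Z\|_\infty$. Since $\gamma\to0$ and $\max_j\Omega_{jj}$ is bounded away from zero, $z_n\to\infty$.

**Step 4: The shifted scores.** Put $g=g_{z_n-2}$ and $\mu={\rm E}g(Z)\ge3\gamma$. Apply Lemma A.2 to $g(W_h)$ with covariance $\Omega$. Apply it also to $g(W_h)g(W_k)$, comparing with two independent copies of $Z$. After averaging over $h$ and $k$, Step 2 gives
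$$
{\rm E}\big(\operatorname{ave}_hg(W_h)-\mu\big)^2\le CL^2n^{d-1/2}=o(\gamma^2).
$$
In addition,
$$
\operatorname{ave}_h|g(\sqrt nS_h)-g(W_h)|\le C\sqrt n\operatorname{ave}_h\|{\rm E}S_h\|_\infty\le Cn^{d-1/2}=o(\gamma).
$$
With probability approaching one we therefore have $\operatorname{ave}_hg(\sqrt nS_h)>2\gamma$. This implies $\sqrt n\,Q_{2\gamma}\ge z_n-2$.

**Step 5: The actual score.** Let $Z_0\sim{\rm N}(0,\operatorname{Cov}(W_0))$. Anderson's (1955) inequality states that increasing the covariance of a centered Gaussian vector in the semidefinite order makes its norm stochastically larger. Together with (C.9) and Lemma A.2 for $g_{\sqrt2z_n}$, it gives
$$
{\rm P}(\sqrt n\,V_0\ge\sqrt2z_n+2)\le{\rm P}(\|Z_0\|_\infty>\sqrt2z_n)+o(1)\le3\gamma+o(1).
$$
Since $(\sqrt2z_n+2)/(z_n-2)\to\sqrt2$, the claim follows. ∎

### C.7 Proofs of Theorems 1–3

*Theorem 1.* Combine Lemma B.2 with Lemma B.1 for $a=c$. ∎

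*Theorem 2.* By Lemma B.4 and Markov's inequality, outside an event of probability at most $\alpha+Cc^{-1/3}$ we have $cQ_{2\gamma}\ge3V_0$ and $Q_{\gamma/2}\le C(\overline\Lambda+B)/(\alpha\gamma)$. Apply Lemma B.1 with $a=3$ and $\rho=1/2$. ∎

*Theorem 3.* In each case ${\rm P}(cQ_{2\gamma}\ge aV_0)\to1$ for a constant $a>1$:

- in case (a), take $a=c$ and use Lemma B.2;
- in case (b), take $a=c/c'$ with $\sqrt2<c'<c$ and use Lemma B.6;
- in case (c), take $a=3$ and use Lemma B.4.

By Lemma B.5 and Assumption 4,
$$
c\,\widehat\eta_a/\gamma\lesssim_{\rm P}(sL^5n^{2d_X-1})^{1/2}\to0 .
$$
So Lemma B.1 applies with $\rho=(a-1)/(a+1)$, with probability approaching one. Lemma B.6 gives $\widehat\lambda\lesssim_{\rm P}c\,\ell_n$. The rates follow from (2.5) and Lemma B.5. ∎

## D Proof of Theorem 4

Let $k=p/2$, and let $e_t$ be i.i.d. ${\rm N}(0,1)$ variables independent of all other random elements introduced below. Denote by $\pi_n$ the supremum in the theorem.

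**Part (a).** Let $X_t$ be i.i.d. ${\rm N}(0,I_p)$ and $\theta=p^{-1/2}(1,\dots,1)^\top$. The family has three members. Under ${\rm P}_\pm$, set $\beta_0=\pm\theta$ and $\varepsilon_t=e_t$. Under ${\rm P}_*$, set $\beta_0=0$ and
$$
\varepsilon_t=\sigma_tX_t^\top\theta+e_t .
$$
Here $\sigma_t$ is a stationary Markov chain on $\{\pm1\}$, independent of the regressors, that changes sign with probability $1/(6n)$ at each step.

The joint process is ergodic. Given the chain, the errors are i.i.d. ${\rm N}(0,2)$, so they are i.i.d. ${\rm N}(0,2)$ unconditionally. Since ${\rm E}\sigma_t=0$, their mean given all regressors is zero.

As $p=o(n)$, the smallest eigenvalue of $\widehat\Gamma_0$ tends to one in probability. Bernstein's inequality, applied conditionally on the chain in the case of ${\rm P}_*$, gives the following with probability approaching one. Under ${\rm P}_\pm$, where $s=p$, we have $V_0\le C\sqrt{\ln n/n}$. Under ${\rm P}_*$, where $s=1$, we have $V_0\le p^{-1/2}+C\sqrt{\ln n/n}$. This proves the bound on $\sqrt s\,V_0$.

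The chain is constant over $3n$ periods with probability at least $1/2$. Hence ${\rm P}_*\ge({\rm P}_++{\rm P}_-)/4$ as laws of the sample. Under ${\rm P}_\pm$, an error below $1/2$ forces $\|\widetilde\beta\|_2>1/2$. Thus
$$
\pi_n\ge{\rm P}_*(\|\widetilde\beta\|_2\ge1/2)\ge(1-\pi_n)/2,
$$
and $\pi_n\ge1/3$.

**Part (b).** Let $X_t$ consist of the pairs
$$
\sqrt2\big(\cos(2\pi jt/n+\vartheta_j),\ \sin(2\pi jt/n+\vartheta_j)\big),\qquad j\in[k],
$$
with independent phases $\vartheta_j$ uniform on $[0,2\pi]$. This process is stationary, and $\widehat\Gamma_0=I_p$ once $k<n/2$.

For $\theta\in\mathbb R^p$, let ${\rm P}_\theta$ have $\beta_0=\theta$ and $\varepsilon_t=e_t$. Let ${\rm P}_*$ have $\beta_0=0$ and $\varepsilon_t=X_t^\top\theta+e_t$, where now $\theta\sim{\rm N}(0,I_p/k)$ is independent of the phases. Given the phases, these errors are centered Gaussian with covariance
$$
\frac2k\sum_{j=1}^k\cos\big(2\pi j(t-u)/n\big)+\mathbf 1(t=u).
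$$
This does not involve the phases, so the errors are stationary, Gaussian and independent of the regressors.

Under ${\rm P}_\theta$, the vector $S_0$ is ${\rm N}(0,I_p/n)$ and $s\le p$. Under ${\rm P}_*$, it is ${\rm N}(0,(1/k+1/n)I_p)$ and $s=1$. The bound on $\sqrt s\,V_0$ follows.

Finally, the law of the sample under ${\rm P}_*$ is the mixture of its laws under ${\rm P}_\theta$. For large $n$, $\|\theta\|_2\ge1$ with probability at least $1/2$. As in part (a), this gives $\pi_n\ge(1-\pi_n)/2$. ∎
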